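# On a Topological Nagumo Condition for Strong Robust Safety Under Dynamic Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control loop is strongly robustly safe if it tolerates small errors in both sensing and actuation. We ask when a controller with this property can keep the state arbitrarily close to a given set $K$. The plant is a continuous control-affine differential inclusion with compact convex drift and input sets, $K$ is compact and locally contractible, and the controller is any well-posed differential inclusion of finite order. We introduce the *topological normal cone* of $K$, which defines a threshold $\mu(K)$. If the actuation disturbance is smaller than $\mu(K)$, then smooth dynamic controllers keep the state within any prescribed distance of $K$, strongly robustly. If it is larger, then, for small distances, no controller in the class does so, even with exact measurements. The same cone gives the exact condition for the viable solutions of a continuous convex-valued inclusion on $K$ to form $R_\delta$ sets. We compute the cone for polyhedra and for Boolean combinations of independent constraints. Examples show that neither the limiting nor the Clarke normal cone can replace it, and that memory can be necessary in dimension four.

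## I. Introduction

Nagumo's theorem reduces the invariance of a set to a test at its boundary points. Its extensions to control systems tell us when some input keeps the state in the set. They do not tell us when that input can come from a continuous controller, or from a switching law that survives measurement noise. This paper gives the boundary test for the latter question, allowing the controller to be dynamic.

### A. Motivation

Consider a differential inclusion $\Sigma:\dot x\in G(x)$, an initial set $X_o$, and an unsafe set $X_u$. The system is *safe* if no solution from $X_o$ reaches $X_u$. Maghenem and Karaki [1] introduced the following stronger notion.

**Definition 1 (Strong robust safety).** $\Sigma$ is *strongly robustly safe* if
$$\Sigma^s_\delta:\quad \dot x\in \operatorname{co}G(x+\delta(x)\mathbb B)+\delta(x)\mathbb B \tag{1}$$
is safe for some continuous $\delta>0$. It is *uniformly* so if $\delta$ can be taken constant.

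They proved that, for well-posed systems with $\operatorname{cl}(X_o)\cap\operatorname{cl}(X_u)=\emptyset$, this property is equivalent to the existence of a continuously differentiable barrier certificate. That result concerns a loop that is already closed. In design, one is instead given a plant
$$\Sigma_u:\quad \dot x\in F(x)+g(x)u+\rho\mathbb B,\qquad x\in\mathbb R^n,\quad u\in U\subset\mathbb R^m, \tag{2}$$
where $\rho\ge0$ bounds an actuation disturbance, and a set $K$ in which the state should remain. The set is usually nonsmooth, since specifications combine constraints through "and" and "or" [2].

### B. Background

The known tests can be expressed through
$$H(x,p):=\max_{\eta\in F(x)}\langle p,\eta\rangle+\min_{u\in U}\langle p,g(x)u\rangle. \tag{3}$$

- For Lipschitz data, the inequality $H(x,p)+\rho|p|\le0$ at all *proximal* normals characterizes the sets that can be held by strategies making discontinuous decisions [3]–[5]. It is not sufficient for continuous feedback, as obstacle avoidance shows [6].
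- For Lipschitz domains, the strict inequality on the *Clarke* normal cone is sufficient, because the boundary can be smoothed [7]. Clarke tangency is also the usual hypothesis in results on equilibria [8] and on the topology of viable solutions [9].
- Converse theorems for control barrier functions, such as those in [10], assume that a safe feedback exists.
- Kvalheim and Koditschek [11], and recently de Sa and Ames [12], obtained necessary conditions of Brockett type. When the Euler characteristic of the safe set is nonzero, small perturbations of the plant must have equilibria.

To our knowledge, the following question has remained open for nonsmooth sets.

**Converse feedback safety:** is there a cone, depending on $K$ only, on which the sign of $H$ is both necessary and sufficient for a robust continuous controller to exist?

### C. Contributions

We answer this question for compact locally contractible sets, continuous plants (2) with compact convex $F(x)$ and $U$, and dynamic controllers. A proximal normal points into a ball that misses $K$. A *topological* normal points into a convex set whose intersection with $K$ is, locally, either empty or not contractible. Let $-\mu(K)$ be the maximum of $H$ over unit topological normals and their limits.

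In the first part, we prove that $\mu(K)$ is the exact threshold.

- If $\rho<\mu(K)$, then, for every positive tolerance, a smooth dynamic controller keeps the state within that tolerance of $K$, and the loop is uniformly strongly robustly safe (Theorem 1).
- If $\rho>\mu(K)$, then, for small tolerances, every controller modeled by a well-posed inclusion fails, whatever its order (Theorem 2).

The case $\rho=\mu(K)$ is not decided, and the admissible sensing error depends on the tolerance.

In the second part, we show that the same cone characterizes the $R_\delta$ structure of viable solutions (Theorem 3) and yields a Brockett-type condition as a consequence. We then compute the cone. When each of several independent constraints appears once in the specification, a memoryless controller reaches the threshold (Corollary 3). In general, memory cannot be removed (Example 4).

Our cone is a homotopical analogue of the microsupport of Kashiwara and Schapira [13]. Lemma 1 is modeled on their non-characteristic deformation lemma; see also [14]. Vichery [15] used the microsupport to define a subdifferential. The controller combines the guide of Krasovskii and Subbotin [4] with the two-phase sampling device of Branicky [16].

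Section II contains preliminaries and Section III states the problem. The threshold is established in Section IV. The cone is studied further in Section V.

**Notation.** $\mathbb B$ and $\mathbb B^\circ$ are the closed and open unit balls, $S^k$ is the $k$-sphere, and $D^k$ is the closed $k$-ball. The distance from $x$ to $K$ is $|x|_K$, and $|A-A'|_H$ is the Hausdorff distance. We write $[s,t]A:=\{\lambda v:\lambda\in[s,t],\,v\in A\}$. The empty set is not contractible.

## II. Preliminaries

### A. Differential Inclusions

$\Sigma$ is *well posed* if $G$ is upper semicontinuous with nonempty, compact, and convex images. We use three standard facts about such maps; see [17] and [18, Ch. 6].

**(P1)** Suppose that all maximal solutions from a compact set are forward complete. For all $T,r>0$, there is a constant $\delta>0$ such that each solution to $\Sigma^s_\delta$ from that set stays, up to time $T$, within $r$ of a solution to $\Sigma$ from that set.

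**(P2)** For each constant $\delta>0$, the map $x\mapsto\operatorname{co}G(x+\delta\mathbb B)$ has a smooth selection, obtained by a partition of unity.

**(P3)** Call an absolutely continuous arc an *$\varepsilon$-solution* if $(x,\dot x)$ is almost everywhere within $\varepsilon$ of the graph of $G$. If $G$ is defined on a compact set and $\varepsilon_i\to0$, then every sequence of $\varepsilon_i$-solutions on $[0,T]$ has a subsequence converging uniformly to a solution.

### B. Locally Contractible Sets

A compact set $K\subset\mathbb R^n$ is *locally contractible* if each relative neighborhood of each point contains a smaller one that contracts within it. Compact semialgebraic sets and Lipschitz domains are examples. Such a set admits a continuous retraction $\Pi$ from a neighborhood [19, Thm. A.7]. Note that $|\Pi(y)-y|\to0$ uniformly as $|y|_K\to0$.

An *$R_\delta$ set* is the intersection of a decreasing sequence of compact contractible metric spaces. The next two facts are used only in Theorem 3.

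**(P4)** A nonempty compact subset of a Banach space is $R_\delta$ if and only if it contracts within each of its neighborhoods [20].

**(P5)** Let $K$ be as above, and let $\mathcal S$ be an upper semicontinuous map from $K$ to a Banach space, with $R_\delta$ images. For each $r>0$, there is a continuous map whose graph lies within $r$ of the graph of $\mathcal S$ [21].

## III. Problem Formulation

**Assumption 1.** $F$ is continuous with nonempty, compact, and convex images. The map $g$ is continuous, and $U$ is nonempty, compact, and convex.

**Assumption 2.** $K\subset\mathbb R^n$ is nonempty, compact, and locally contractible.

**Definition 2 (Analog controller).** An *analog controller* of order $q\ge0$ is a system
$$(u,\dot\xi)\in\Lambda(x,\xi)\subset U\times\mathbb R^q,\qquad \xi(0)=\xi_o, \tag{4}$$
where $\Lambda$ is upper semicontinuous with nonempty, compact, and convex images. It is *memoryless* if $q=0$, and *smooth* if $\Lambda$ is a smooth function.

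This class contains continuous static, time-varying, and dynamic feedback. It also contains the Krasovskii regularizations of locally bounded discontinuous laws, which describe their behavior under vanishing noise. It excludes controllers whose state jumps. Under Assumption 1, the closed loop (2), (4) is well posed.

**Definition 3 (Holding a set).** Given $r>0$, let
$$X_o:=K\times\{\xi_o\},\qquad X_u:=\{(x,\xi):|x|_K\ge r\}.$$
The controller *holds $K$ with tolerance $r$* if the closed loop is safe and its maximal solutions from $X_o$ are forward complete. It *strongly holds* $K$ if the loop is, moreover, uniformly strongly robustly safe.

The following version of the obstacle problem in [6] shows what proximal normals miss.

**Example 1.** Let $\dot x=(1,u)$, $|u|\le2$, and $K=\{x\in[-1,1]^2:x_1\le|x_2|\}$. Near the origin, the unit proximal normals are $(1,\pm1)/\sqrt2$, and $H<0$ at both. Suppose an analog controller holds $K$. The plant states reached at time $1/8$ from $\{0\}\times[-1,1]$ form a connected set, by Kneser's theorem. This set contains points with both signs of $x_2$, hence also $(1/8,0)$. So the tolerance cannot be small. The cause is the direction $(1,0)$: the state must advance along it, and the part of $K$ ahead of the origin is disconnected.

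## IV. Strong Robust Safety by Feedback

We start by introducing the cone. A set $L$ is *simple at $x$* if $x\in\operatorname{cl}(L)$ and each neighborhood $V$ of $x$ contains a neighborhood $V'$ such that every continuous map $S^k\to L\cap V'$, $k\ge0$, extends continuously to a map $D^{k+1}\to L\cap V$.

A *probe* at $x$ with inner normal $p$ is an open convex set $\Omega$, with $x\in\partial\Omega$, such that $p$ is the only unit vector satisfying $\langle p,y-x\rangle\ge0$ for all $y\in\Omega$.

**Definition 4 (Topological normal cone).** A unit vector $p$ is *critical* at $x\in K$ if $K\cap\Omega$ is not simple at $x$ for some probe $\Omega$ at $x$ with inner normal $p$. The cone $N^T_K(x)$ consists of $0$ and the positive multiples of all limits of critical vectors $p_i$ at points $x_i\to x$.

The map $N^T_K$ has a closed graph. Taking for $\Omega$ a ball that misses $K$ shows that it contains all proximal normals and their limits. Hence, we can define
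$$\mu(K):=-\max\{H(x,p):x\in K,\ p\in N^T_K(x),\ |p|=1\}. \tag{5}$$

### A. Sufficient Conditions

The key step turns inequalities that hold separately for each normal into one continuous Euler step inside $K$. Its proof is in Appendix I.

**Proposition 1.** Let Assumption 2 hold. Let $P\subset\mathbb R^k$ be compact, let $y_o:P\to K$ be continuous, and let $\Gamma:P\rightrightarrows\mathbb R^n$ be continuous with nonempty, compact, and convex images. Suppose that
$$\min_{v\in\Gamma(z)}\langle p,v\rangle\le0\qquad\forall z\in P,\quad\forall p\in N^T_K(y_o(z)). \tag{6}$$
Then, for each $\varepsilon>0$ and all sufficiently small $h>0$, there is a continuous $\gamma:P\to K$ such that
$$\gamma(z)\in y_o(z)+h(\Gamma(z)+\varepsilon\mathbb B)\qquad\forall z\in P.$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $0\le\rho<\mu(K)$. Then, for each $r>0$, a smooth analog controller of order $2n+2m+2$ strongly holds $K$ with tolerance $r$.

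*Proof.* We may assume $0\in U$, since moving a constant input into $F$ leaves $H$ unchanged. Fix $\varepsilon>0$ with $\rho+6\varepsilon\le\mu(K)$.

**1st step: a guide moving in $K$.** Let
$$P:=\{(z,e):z\in K,\ e\in F(z)+(\rho+6\varepsilon)\mathbb B\},$$
with $y_o(z,e):=z$ and $\Gamma(z,e):=e+g(z)U$. Condition (6) follows from (5). For small $h$, apply Proposition 1 with $\varepsilon/2$ to obtain $\gamma:P\to K$. There is then a continuous $\kappa:P\to U$ with
$$|\gamma(z,e)-z-he-hg(z)\kappa(z,e)|<\varepsilon h. \tag{7}$$
Indeed, the inputs satisfying (7) at a point form a nonempty convex set, and each of them satisfies it nearby. A partition of unity gives $\kappa$.

**2nd step: a sampled controller.** Its memory is $w=(z,v)\in\mathbb R^n\times\mathbb R^m$. Fix $z_o$ with $|z_o|_K>1$, and define the compact sets
$$\begin{aligned}
Q_0&:=K\times\{(z_o,0)\},\\
Q_1&:=\{(x,z,v):|z|_K\le b,\ x-z\in h(F(z)+(\rho+5\varepsilon)\mathbb B),\ v\in U+\mathbb B\},\\
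Q_2&:=\{(x,z,v):z\in K,\ x-z\in h(F(z)+(\rho+4\varepsilon)\mathbb B),\ v\in U\}.
\end{aligned}$$
Given $h$, we choose $b\in(0,1)$ so small that $(\Pi(z),e)\in P$ on $Q_1$, where $e:=(x-\Pi(z))/h$. Note that $Q_0\cap Q_1=\emptyset$ and $Q_2\subset\operatorname{int}(Q_1)$. Define the continuous update
$$(z^+,v^+)=\Phi(x,w):=\begin{cases}(x,0)&\text{on }Q_0,\\ \big(\gamma(\Pi(z),e),\,\kappa(\Pi(z),e)\big)&\text{on }Q_1.\end{cases}$$
The distances $|x|_K$ and $|z^+-x|$, and $|x-\Pi(z)|$ on $Q_1$, are $O(h)$, with constants independent of $b$. Thus, for small $h$, (7) gives in both cases
$$|z^+-x-hg(x)v^+|\le2\varepsilon h.$$
Apply the input $v^+$ for a time $h$. By convexity and uniform continuity, for small $h$, every resulting state satisfies
$$x^+\in x+h\big(F(x)+g(x)v^++(\rho+\varepsilon)\mathbb B\big).$$
Consequently,
$$x^+-z^+\in h(F(x)+(\rho+3\varepsilon)\mathbb B)\subset h(F(z^+)+(\rho+4\varepsilon)\mathbb B),$$
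so $(x^+,z^+,v^+)\in Q_2$. We fix $h$ for which these estimates hold. We also take it so small that, from $Q_0\cup Q_1$ and under any input in $U$, we have $|x(t)|_K\le r/2$ on $[0,h]$.

**3rd step: a smooth realization.** Extend $\Phi$ to a continuous map bounded by some $M$, and let $\tilde\Phi$ be a mollification of it. Let $\operatorname{sat}:\mathbb R^m\to U$ be a mollification of the projection onto $U$. With $J$ the planar rotation by a right angle, consider
$$\begin{aligned}
\dot\zeta&=(2\pi/h)J\zeta+(1-|\zeta|^2)\zeta, &\dot w'&=\alpha(\zeta)(\tilde\Phi(x,w)-w'),\\
\dot w&=\beta(\zeta)(w'-w), & u&=\operatorname{sat}(v),
\end{aligned}$$
with initial state $w=(z_o,0)$, $w'=0$, $\zeta=(1,0)$.

The functions $\alpha,\beta\ge0$ are smooth and, for $|\zeta|\ge1/4$, depend only on the angle of $\zeta$. During a revolution starting from the positive axis at time $0$, they are supported in $(0,\theta)$ and $(\theta,2\theta)$, respectively, and each has time integral $1/\theta$.

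Consider solutions with $(x,w,w',\zeta)$ starting in
$$\hat Q:=(Q_0\cup Q_1)\times(M+1)\mathbb B\times([1/2,2]\times\{0\})\supset X_o.$$
Let $\theta$ and the mollification radii tend to zero. The following statements hold uniformly over these solutions. On $[0,\theta]$, $w$ is constant and $x$ moves by $O(\theta)$, so $w'(\theta)\to\Phi(x(0),w(0))$. Afterwards, $w'$ is constant, so $w$ tends to the same limit on $[2\theta,h]$. Hence, $u\to v^+$ on that interval. By the second step, the distance from $(x(h),w(h))$ to $Q_2$ tends to zero.

We can therefore fix the parameters so that the states at time $h$ lie in a compact subset of the interior of $\hat Q$, relative to the hyperplane $\zeta_2=0$. The solutions cross this hyperplane transversally. By induction, they are forward complete and satisfy $|x|_K\le r/2$.

Finally, apply (P1) with $T=2h$. For a small constant $\delta$, each maximal solution to the perturbed loop (1) from $\hat Q$ returns to $\hat Q$ at a time in $[h/2,3h/2]$, and satisfies $|x|_K<r$ until then. Repeating this argument proves that the perturbed loop is safe. ∎

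### B. The Converse Problem

The next notion is an approximate form of the deformations that define the weak slope [22].

**Definition 5 (Deformability).** $K$ is *deformable at $x$ toward $p$* if there are $a,T>0$ and a nonempty compact convex set $W\subset\{w:\langle p,w\rangle>0\}$ with the following property. For each $r>0$, there is a continuous map $\varphi$ on $(K\cap(x+a\mathbb B))\times[0,T]$ such that
$$|\varphi(y,t)|_K\le r,\qquad \varphi(y,t)\in y+tW+r\mathbb B. \tag{8}$$

**Proposition 2.** Under Assumption 2, if $K$ is deformable at $x\in K$ toward $p$, then $p\notin N^T_K(x)$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\rho\ge0$ satisfy $\rho>\mu(K)$. Then, there is $r>0$ such that no analog controller holds $K$ with tolerance $r$.

*Proof.* Pick $x\in K$ and a unit $p\in N^T_K(x)$ with $c:=H(x,p)+\rho>0$. Let $\eta_o\in F(x)$ attain the maximum in (3), and let $\eta(y)$ be the projection of $\eta_o$ onto $F(y)$. The map $\eta$ is continuous. Set
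$$W:=\eta_o+\rho p+g(x)U+(c/2)\mathbb B.$$
Then, $\langle p,w\rangle\ge c/2$ on $W$. Choose $a>0$ such that $\eta(y)+\rho p+g(y)U\subset W$ on $x+3a\mathbb B$, and $T>0$ such that $TW\subset a\mathbb B$. These choices do not involve a controller.

Suppose that, for each $r$, some controller holds $K$ with tolerance $r$. In its closed loop, replace $F(y)+\rho\mathbb B$ by the selection $\eta(y)+\rho p$. The resulting inclusion is well posed. Its maximal solutions from $(K\cap(x+a\mathbb B))\times\{\xi_o\}$ are forward complete. On $[0,T]$, their plant components stay within $r$ of $K$ and have velocities in $W$.

By (P1) and (P2), there is a smooth vector field whose trajectories from this initial set stay within $r$ of such solutions on $[0,T]$. The plant component of its flow is continuous and satisfies (8) with $2r$. Thus, $K$ is deformable at $x$ toward $p$, contradicting Proposition 2. ∎

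Combining the two theorems answers the question of Section I.

**Corollary 1.** Under Assumptions 1 and 2, the following statements are equivalent.

- **S1.** For some $\rho>0$ and every $r>0$, an analog controller holds $K$ with tolerance $r$.
- **S2.** For some $\rho>0$ and every $r>0$, a smooth analog controller strongly holds $K$ with tolerance $r$.
- **S3.** $H(x,p)<0$ for all $x\in K$ and all nonzero $p\in N^T_K(x)$.

In that case, the supremum of the values of $\rho$ in S1, and in S2, equals $\mu(K)$.

## V. The Topological Normal Cone

### A. The Structure of Viable Solutions

Without constraints, the solutions to a bounded well-posed inclusion from a given point form an $R_\delta$ set. With constraints, this is known under Clarke tangency and regularity conditions on $K$ [9]. The next result gives the exact condition.

**Theorem 3.** Let Assumption 2 hold, and let $\Gamma:K\rightrightarrows\mathbb R^n$ be continuous with nonempty, compact, and convex images. Let $\mathcal S_T(x)$ be the set of solutions $[0,T]\to K$ to $\dot y\in\Gamma(y)$ starting from $x$. The following statements are equivalent.

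- **S4.** $\min_{v\in\Gamma(x)}\langle p,v\rangle\le0$ for all $x\in K$ and $p\in N^T_K(x)$.
- **S5.** For all $T,\varepsilon>0$, there is a continuous $\varphi:K\times[0,T]\to\mathbb R^n$ such that each $\varphi(x,\cdot)$ is an $\varepsilon$-solution starting from $x$.
- **S6.** $\mathcal S_T(x)$ is an $R_\delta$ set for all $x\in K$ and $T>0$.

*Proof.* Under S4, apply Proposition 1 with $P=K$ and $y_o$ the identity. Joining the iterates $x,\gamma(x),\gamma(\gamma(x)),\dots$ by segments of duration $h$ gives S5.

Assume S5. By (P3), $\mathcal S_T(x)$ is nonempty and compact, and each of its neighborhoods contains all $\varepsilon$-solutions from $x$ for small $\varepsilon$. Given $\psi\in\mathcal S_T(x)$ and $s\in[0,T]$, follow $\psi$ until time $s$, and then follow $t\mapsto\varphi(\psi(s),t-s)$. This $\varepsilon$-solution depends continuously on $(\psi,s)$. It equals $\psi$ for $s=T$ and is independent of $\psi$ for $s=0$. Hence, S6 follows from (P4).

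Assume S6, and suppose $c:=\min_{v\in\Gamma(x)}\langle p,v\rangle>0$ for a unit $p$. Let $W:=\Gamma(x)+(c/2)\mathbb B$. For small $a$ and $T$, the solutions in $\mathcal S_T(y)$, $|y-x|\le2a$, have velocities in $W$. The map $\mathcal S_T$ is upper semicontinuous by (P3). Its approximations in (P5) show that $K$ is deformable at $x$ toward $p$. By Proposition 2, $p\notin N^T_K(x)$, which proves S4. ∎

For plants (2), we obtain a condition of the type in [11], [12], with an explicit radius.

**Corollary 2.** Let Assumptions 1 and 2 hold, let $0\le\rho\le\mu(K)$, and suppose that $K$ has nonzero Euler characteristic. For each continuous selection $\eta$ of $F+\rho\mathbb B$, there is $(x,u)\in K\times U$ with $\eta(x)+g(x)u=0$.

*Proof.* The map $\Gamma:=\eta+gU$ satisfies S4. For small $h$, the map $\gamma:K\to K$ in Proposition 1 is homotopic to the identity through $\Pi((1-t)x+t\gamma(x))$. By the Lefschetz theorem, it has a fixed point, at which $0\in\Gamma(x)+\varepsilon\mathbb B$. Let $\varepsilon\to0$. ∎

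### B. Computing the Cone

Let $\Delta$ be a nonempty family of subsets of $\{1,\dots,k\}$ that is closed under taking subsets. It lists the sets of constraints that may be violated together. For $A\in\Delta$ and $J\subset\{1,\dots,k\}\setminus A$, define the simplicial complex
$$\Delta_{A,J}:=\{I\subset J:A\cup I\in\Delta\}.$$
The complex $\{\emptyset\}$ has an empty realization, so it is not contractible.

**Proposition 3.** Let Assumption 2 hold and let $x\in K$.

1. Suppose that $K$ coincides near $x$ with $x+C$, where $C$ is a finite union of closed convex polyhedral cones. Then, a unit vector $p$ is critical at $x$ if and only if $\{w\in C:\langle p,w\rangle>0\}$ is not contractible.
2. Suppose that $K$ coincides near $x$ with $\{y:\{i:f_i(y)>0\}\in\Delta\}$, where $f_1,\dots,f_k$ are $C^1$, vanish at $x$, and have independent gradients there. Then,
$$N^T_K(x)=\bigcup_J\operatorname{cone}\{\nabla f_j(x):j\in J\}, \tag{9}$$
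where the union is over those $J$ for which some $\Delta_{A,J}$ is not contractible.

For common specifications, this shows that smoothing the barrier function is as good as any dynamic design.

**Corollary 3.** Let Assumption 1 hold, and let $K=\{B\le0\}$ be nonempty and compact. Suppose that $B$ is built from finitely many $C^1$ functions $f_i$ using $\max$ and $\min$, with each $f_i$ appearing once. Suppose that, at each zero of $B$, the vanishing $f_i$ have independent gradients. Then, Theorem 2 applies, and the conclusion of Theorem 1 holds with a smooth memoryless controller.

*Proof.* Near a zero $x$, the function $B$ equals an expression of the same kind in a nonempty family $(f_i)_{i\in I}$ vanishing at $x$. Thus, $K$ is locally diffeomorphic to a cone, and Assumption 2 holds.

We use the parity argument familiar from [23]. The corresponding family $\Delta$ has odd cardinality. Indeed, this is true for one constraint, $\max$ multiplies the numbers of allowed patterns, and $\min$ multiplies the numbers of forbidden patterns. A contractible complex has an even number of faces, counting $\emptyset$. By (9), $N^T_K(x)$ therefore contains $\operatorname{co}\{\nabla f_i(x):i\in I\}$. This set contains the Clarke gradient of $B$ at $x$ and does not contain $0$.

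Let $0\le\rho<\mu(K)$. By upper semicontinuity of the Clarke gradient, all sufficiently fine mollifications $\tilde B$ satisfy
$$H(y,\nabla\tilde B(y))+\rho|\nabla\tilde B(y)|<0$$
on a fixed neighborhood of $\{B=0\}$. Choose a small $c>0$, and then $\tilde B$, so that $K':=\{y:|y|_K\le r,\ \tilde B(y)\le c\}$ contains $K$, lies in $\{|y|_K<r\}$, and has its boundary in this neighborhood. A partition of unity gives a smooth feedback for which all closed-loop velocities point strictly inward on $\partial K'$. Since $\partial K'$ is compact, the loop is uniformly strongly robustly safe [1, Thms. 1 and 3]. ∎

The remaining examples use one family of plants. Fix a unit vector $\bar p$ and a continuous $\omega\ge0$ that equals $0$ on $\frac14\mathbb B$ and $2$ outside $\frac12\mathbb B$. Consider
$$\dot x=\bar p+g(x)u,\quad |u|\le1,\qquad g(x):=\omega(x)\bar p\bar p^\top+R(I-\bar p\bar p^\top). \tag{10}$$
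Here, $H(x,p)=\langle p,\bar p\rangle-|g(x)p|$. For unit $p$, it is nonnegative only if $|x|\le1/2$ and $|p-\bar p|=O(1/R)$.

Let $K=C\cap[-1,1]^n$, with $C$ as in Proposition 3. By scaling, $N^T_K(x)\subset N^T_K(0)$ for $x\in K\cap\frac12\mathbb B$. Hence, $\mu(K)=-1$ if $\bar p\in N^T_K(0)$. Otherwise, $\mu(K)>0$ for large $R$.

**Example 2 (Limiting normals are too few).** Let $n=3$, $\bar p=(1,1,1)/\sqrt3$, and
$$C=\{x:x_1\le0,\ \min(x_2,x_3)\le0\}.$$
Every proximal normal to $C$ has a zero coordinate, as does every proximal normal to the closure of its complement. For large $R$, $H$ is therefore negative at all unit limiting normals to $K$. Moreover, the plant can cancel any small perturbation outside $\frac12\mathbb B$, so equilibrium tests reveal no obstruction. However, $\Delta=\{\emptyset,\{2\},\{3\}\}$ consists of two points. By (9), $\mu(K)=-1$. For small tolerances, no analog controller holds $K$.

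**Example 3 (Clarke normals are too many).** Let $n=4$, $\bar p=(1,1,1,1)/2$, and
$$C=\{x_3,x_4\le0\}\cup\{x_1,x_4\le0\}\cup\{x_1,x_2\le0\}.$$
All four coordinate vectors are limiting normals at $0$, so $\bar p$ is a Clarke normal, and $H(0,\bar p)=1$. In particular, no continuous memoryless feedback makes $K$ exactly invariant. However, $\Delta$ is the path with edges $\{1,2\},\{2,3\},\{3,4\}$, which is contractible. By (9), $\mu(K)>0$ for large $R$, and Theorem 1 applies.

**Example 4 (Memory can be necessary).** Write $x=(\tau,y)\in\mathbb R\times\mathbb R^3$ and let $\bar p=(1,0)$. Let $\ell$ be a coordinate axis of $\mathbb R^3$. Let $\mathcal K$ be obtained from $\ell$ by tying a polygonal trefoil inside the unit ball. Set
$$C:=\{(\tau,y):\tau\le0,\ y\in\ell\}\cup\{(\tau,y):\tau>0,\ y\in\tau\mathcal K\}.$$
Take $p$ near $\bar p$ and apply Proposition 3(1). At the origin, the set to be tested is a cone over an open arc, without its vertex. At a point $x\ne0$ with $|y|\le\tau$, it is star-shaped about $x$. Elsewhere, it is an open half-plane. Thus, $\bar p\notin N^T_K(0)$, and $\mu(K)>0$ for large $R$.

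Suppose that memoryless controllers hold $K$ with every tolerance. Fix $t>0$ with $(R+1)t\le1/100$. By (P1) and (P2), there are smooth fields whose flows keep $K$ arbitrarily close to itself up to time $t$. On $\frac15\mathbb B$, they have the form $\dot\tau=1$, $\dot y=v(\tau,y)$, with $|v|\le R$. Multiply $v$ by a cutoff equal to $1$ for $|y|\le1/10$ and to $0$ for $|y|\ge1/8$.

The resulting flow, from $\tau=0$ to $\tau=t$, carries $\ell$ to an unknotted line $\ell'$. Points starting with $|y|\le9/100$ end arbitrarily close to $t\mathcal K$, and the others move by at most $1/100$. So $\ell'$ lies inside a tube $\mathcal N$ around $t\mathcal K$ that is thin near the knot and wider along its two ends. The core circle of the annulus $\partial\mathcal N$ links $\ell'$ once, so it has infinite order on both sides of $\partial\mathcal N$ in $\mathbb R^3\setminus\ell'$. By van Kampen's theorem, the trefoil group embeds in $\pi_1(\mathbb R^3\setminus\ell')=\mathbb Z$. This is a contradiction.

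## VI. Conclusion

For continuous control-affine inclusions with compact convex data, we identified the boundary condition under which a compact locally contractible set can be held, with every positive tolerance and a fixed actuation margin, by a strongly robustly safe analog loop. The condition is a Nagumo inequality on the topological normal cone, and it gives the supremum of the tolerable disturbances. The same cone characterizes the $R_\delta$ structure of viable solutions. Example 4 shows that memoryless feedback faces further obstructions, whose characterization remains open. Unbounded sets and quantitative bounds on the sensing margin are other directions for future work.

## Appendix I: Proof of Propositions

### A. Proof of Proposition 1

The proof applies Lemma 1 of Appendix II over the simplices of a triangulation.

**1st step.** Let $a:=\varepsilon/(2k+4)$, and let $M$ bound $\Gamma$. For all small $h$,
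$$\min_{v\in\Gamma(z)+a\mathbb B}\langle p,v\rangle<0 \tag{11}$$
whenever $z\in P$, $y\in K$, $|y-y_o(z)|\le(M+\varepsilon)h$, and $p\in N^T_K(y)$ is a unit vector. Otherwise, compactness and the closed graph of $N^T_K$ would contradict (6). Fix such an $h$.

**2nd step.** Using the Tietze theorem and $\Pi$, extend $y_o$ to a continuous map from a compact neighborhood of $P$ into $K$. Take a fine triangulation of $\mathbb R^k$, and retain the simplices that meet $P$, together with their faces. For each retained simplex $\sigma$, choose $z_\sigma\in P$ closest to $\sigma$, and let $y_\sigma:=y_o(z_\sigma)$. If the mesh is small, then $y_o(\sigma)\subset y_\sigma+ah\mathbb B^\circ$, and
$$|y_o(z)-y_\sigma|+h|\Gamma(z)-\Gamma(z_\sigma)|_H\le ah \tag{12}$$
both for $z\in P\cap\sigma$ and for $z=z_\tau$, where $\tau$ is any face of $\sigma$.

For $\sigma$ of dimension $j$, let $A_\sigma:=h(\Gamma(z_\sigma)+a\mathbb B)$ and
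$$\begin{aligned}
Z_\sigma&:=y_\sigma+A_\sigma+(2j+1)ah\mathbb B^\circ,\\
Y_\sigma&:=y_\sigma+[0,1]A_\sigma+(2j+1)ah\mathbb B^\circ,\\
Y'_\sigma&:=Y_\sigma+ah\mathbb B^\circ.
\end{aligned}$$
Then, $y_o(\sigma)\subset Y_\sigma$. By (12), each proper face $\tau$ satisfies $Z_\tau\subset Z_\sigma$ and $Y'_\tau\subset Y_\sigma$. By (11), Lemma 1 applies with $(Y_0,Y_1,Y')=(Y_\sigma,Z_\sigma,Y'_\sigma)$.

**3rd step.** By induction on dimension, we construct a homotopy $\Psi$, starting from $y_o$, such that
$$\Psi(\sigma\times[0,1])\subset K\cap Y'_\sigma,\qquad\Psi(\sigma\times\{1\})\subset K\cap Z_\sigma.$$
Suppose it is defined over the proper faces of $\sigma$. It then maps the $j$-ball $(\sigma\times\{0\})\cup(\partial\sigma\times[0,1])$ into $K\cap Y_\sigma$, and its boundary $\partial\sigma\times\{1\}$ into $K\cap Z_\sigma$. The homotopy given by Lemma 1 extends $\Psi$ over $\sigma\times[0,1]$, as required.

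Let $\gamma:=\Psi(\cdot,1)$. For $z\in P\cap\sigma$, (12) gives
$$\gamma(z)\in Z_\sigma\subset y_o(z)+h\big(\Gamma(z)+(2k+3)a\mathbb B\big).$$
Since $(2k+3)a<\varepsilon$, the proof is complete. ∎

### B. Proof of Proposition 2

Deformability persists at all pairs near $(x,p)$, with $a/2$ in place of $a$. It is therefore enough to take $|p|=1$ and show that $p$ is not critical at $x$.

Let $\Omega$ be a probe at $x$ with inner normal $p$. Each ray from $x$ with direction in $W$ enters $\Omega$. By compactness and convexity, $x+t_oW\subset\Omega$ for some $t_o\in(0,T]$. The same inclusion holds for $y$ in a neighborhood $V_o$ of $x$. Convexity now gives
$$y+tW\subset\Omega\qquad\forall y\in\operatorname{cl}(\Omega)\cap V_o,\quad\forall t\in(0,t_o]. \tag{13}$$
Letting $r\to0$ in (8) shows that $K$ meets $x+tW$. Hence, $x\in\operatorname{cl}(K\cap\Omega)$.

Let $V$ be an open neighborhood of $x$. Choose $t\in(0,t_o]$, and then $b\in(0,a]$, such that
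$$x+b\mathbb B\subset V_o,\qquad x+b\mathbb B+[0,t]W\subset V,\qquad x+b\mathbb B+tW\subset\Omega.$$
Choose a neighborhood $V'\subset x+b\mathbb B$ such that $K\cap V'$ contracts within $K\cap(x+b\mathbb B)$. Any $\psi:S^k\to K\cap\Omega\cap V'$ then extends to a map $\bar\psi:D^{k+1}\to K\cap(x+b\mathbb B)$. By (13), the compact set
$$E:=(\psi(S^k)+[0,t]W)\cup(x+b\mathbb B+tW)$$
lies in $\Omega\cap V$. It does not depend on $r$.

Move $\psi$ linearly to $\varphi(\psi,0)$, then along $\varphi(\psi,s)$ for $s\in[0,t]$, and fill the resulting sphere by $\varphi(\bar\psi,t)$. This extends $\psi$ to a ball whose image is within $r$ of both $E$ and $K$. For small $r$, composing with $\Pi$ gives an extension into $K\cap\Omega\cap V$. Thus, $K\cap\Omega$ is simple at $x$. ∎

### C. Proof of Proposition 3

For the first item, let $\Omega$ be any probe at $x$ with inner normal $p$, and let $b>0$ be small. A ray $x+tw$ meets $\Omega\cap(x+b\mathbb B^\circ)$ exactly when $\langle p,w\rangle>0$. It then does so for $t$ in an open interval starting at $0$. Radial projection from $K\cap\Omega\cap(x+b\mathbb B^\circ)$ onto
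$$\{w\in C:|w|=1,\ \langle p,w\rangle>0\}$$
thus has a continuous section, by a partition of unity, and is a homotopy equivalence. These equivalences commute with the inclusions for different $b$. So $K\cap\Omega$ is simple at $x$ exactly when the displayed set is nonempty and all spheres contract in it. This set has the homotopy type of a polyhedron, so the first item follows from Whitehead's theorem.

For the second item, Lemma 2 allows us to assume $x=0$ and $f_i(y)=y_i$. At a nearby $y\in K$, let $A:=\{i\le k:y_i>0\}$ and $Z:=\{i\le k:y_i=0\}$. The local cone is
$$C=\{w:A\cup\{i\in Z:w_i>0\}\in\Delta\}.$$
Let $C^+:=\{w\in C:\langle p,w\rangle>0\}$.

Suppose $p$ has a negative coordinate in $Z$, or a nonzero coordinate outside $Z$. Then, a signed coordinate vector $d$ satisfies $\langle p,d\rangle>0$ and $C+td\subset C$ for all $t\ge0$. Hence, $C^+$ is star-shaped about $d$.

Otherwise, $p\ge0$ has support $J\subset Z$. Shrink linearly to zero the coordinates of $w$ outside $J$, together with its negative coordinates in $J$. This deforms $C^+$ onto the set of nonzero $w\ge0$ with support in $\Delta_{A,J}$, which is homotopy equivalent to $\Delta_{A,J}$.

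Each pair $(A,J)$ occurs arbitrarily close to $x$. The first item and passage to limits give (9). ∎

## Appendix II: Intermediate Results

**Lemma 1.** Let Assumption 2 hold. Given $x\in\mathbb R^n$, a nonempty compact convex set $A$, and $a>0$, define
$$Y_s:=x+[s,1]A+a\mathbb B^\circ,\qquad s\in[0,1].$$
Suppose that $\min_{v\in A}\langle p,v\rangle<0$ for all $y\in K\cap\operatorname{cl}(Y_0)$ and all unit $p\in N^T_K(y)$. Let $Y'\supset\operatorname{cl}(Y_0)$ be open. Then, every continuous $\psi:D^j\to K\cap Y_0$, $j\ge0$, with $\psi(\partial D^j)\subset Y_1$ is homotopic in $K\cap Y'$, with its boundary fixed, to a map into $K\cap Y_1$.

*Proof.* The sets $Y_s$ are open, convex, and decreasing in $s$. Each boundary point has an interior tangent ball. So $Y_s$ is a probe at each such point, and its inner normal varies continuously.

Let $I$ be the set of $s$ for which $\psi$ is homotopic, in the stated sense, to a map into $K\cap Y_s$. It is an interval containing $0$. It is open in $[0,1]$, since a compact subset of $Y_s$ lies in $Y_{s'}$ for all $s'$ near $s$. It remains to show that $s:=\sup I>0$ belongs to $I$.

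**1st step: the receding boundary.** Let $L:=K\cap Y_s$. Let $S$ be the compact set of points of $K\cap\partial Y_s$ whose inner normal $p$ satisfies $\min_{v\in A}\langle p,v\rangle\ge0$. By hypothesis, $L$ is simple at every point of $S$. We claim that, for each $\beta_0>0$,
$$K\cap Y_{s'}\subset L\cup(S+\beta_0\mathbb B) \tag{14}$$
when $s'<s$ is close enough to $s$.

With $m(\nu):=\max_{v\in A}\langle\nu,v\rangle$, the support function of $Y_s$ at a unit $\nu$ is
$$m_s(\nu):=\langle\nu,x\rangle+a+\max\{m(\nu),\,s\,m(\nu)\}.$$
Take $s_i\uparrow s$ and $y_i\in(K\cap Y_{s_i})\setminus Y_s$. By separation, there are unit vectors $\nu_i$ with
$$m_s(\nu_i)\le\langle\nu_i,y_i\rangle<m_{s_i}(\nu_i).$$
This forces $m(\nu_i)<0$. Any limit point $(y,\nu)$ thus has $y\in K\cap\partial Y_s$, inner normal $-\nu$, and $m(\nu)\le0$. Hence, $y\in S$, which proves (14).

**2nd step: filling small spheres.** Fix a small $\beta>0$. There are numbers $0<\beta_0\le\dots\le\beta_j=\beta$ with the following property. For each $y\in S$ and $1\le i\le j$, every sphere in $L\cap(y+5\beta_{i-1}\mathbb B)$ extends to a ball in $L\cap(y+\beta_i\mathbb B)$. To obtain $\beta_{i-1}$ from $\beta_i$, apply simplicity at each point of $S$ with target radius $\beta_i/2$, and use compactness of $S$.

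Choose $s'\in I$ satisfying (14), and a corresponding map $\psi':D^j\to K\cap Y_{s'}$. Triangulate $D^j$ so that the image of each simplex has diameter at most $\beta_0$. Call a simplex *good* if its image lies in $L$. The good simplices form a subcomplex containing $\partial D^j$. For every other simplex $\tau$, choose $y_\tau\in S$ with $\psi'(\tau)\subset y_\tau+2\beta_0\mathbb B$.

We define $\psi'':D^j\to L$, equal to $\psi'$ on good simplices, such that $\psi''(\tau)\subset y_\tau+\beta_i\mathbb B$ for every other simplex of dimension $i$. For vertices, this is possible because $y_\tau\in\operatorname{cl}(L)$. Let $i\ge1$, and suppose $\psi''$ is defined on $\partial\tau$. Good faces map into $y_\tau+2\beta_0\mathbb B$. Each other face $\tau'$ satisfies $|y_{\tau'}-y_\tau|\le4\beta_0$. Consequently,
$$\psi''(\partial\tau)\subset L\cap(y_\tau+5\beta_{i-1}\mathbb B),$$
and the extension over $\tau$ exists.

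**3rd step: the homotopy.** We have $|\psi''-\psi'|\le3\beta$. If $\beta$ is small, depending only on $\Pi$, $Y_0$, and $Y'$, then $\Pi((1-t)\psi'+t\psi'')$ is a homotopy in $K\cap Y'$ that fixes the boundary. Thus, $s\in I$, and openness gives $s=1$. ∎

**Lemma 2.** Under Assumption 2, a unit vector $p$ lies outside $N^T_K(x)$ if and only if $K$ is deformable at $x$ toward $p$. Consequently, if a local $C^1$ diffeomorphism $\Theta$ identifies $K$ near $x$ with another such set $K'$ near $\Theta(x)$, then
$$N^T_K(x)=D\Theta(x)^\top N^T_{K'}(\Theta(x)).$$

*Proof.* One implication is Proposition 2. For the other, let $p\notin N^T_K(x)$ and define
$$\Gamma(y):=p+\{w:w\perp p,\ |w|\le R\}+R|y-x|\mathbb B.$$
For unit $p'$, the quantity $\min_{v\in\Gamma(y)}\langle p',v\rangle$ is positive only when $(y,p')$ is within $O(1/R)$ of $(x,p)$. Since $N^T_K$ has a closed graph, S4 holds for large $R$. The maps in S5 then satisfy (8) with $W=\Gamma(x)+\frac12\mathbb B$ and small $a$ and $T$.

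Finally, conjugation by $\Theta$ preserves deformability. Indeed, after decreasing $a$ and $T$, we can replace $W$ by a small closed neighborhood of $D\Theta(x)W$, and $r$ by a constant multiple of $r$. Applying this to $\Theta$ and its inverse proves the formula. ∎
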